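# A Short Proof of Segal's Theorem on Pricing with Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segal (2003) showed that a monopolist who prices to each buyer using the other buyers' bids can approach the profit she would earn with known demand. This paper gives an elementary proof in his model, where valuations are independent draws from a distribution with a positive continuous density and a finite mean. For continuous convex cost, under his monotonicity conditions, one exchange inequality shows that pointwise consistency of the estimated virtual valuations suffices. His uniform integrability assumption is not needed. For constant marginal cost, rounding the price down shows that a pointwise consistent demand estimate attains the optimal profit in the limit exactly when its prices are bounded in probability. This follows from his tail assumption in the uniform form that his proof uses; the pointwise form is insufficient.

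---

A seller who does not know demand can estimate it from bids. If each buyer's price depends only on the bids of the others, nobody gains by lying. Ilya Segal (2003) derived the Bayes optimal mechanism of this kind for constant marginal cost and, under monotonicity conditions, for convex cost (his Propositions 4 and 5). He then proved that, with consistent estimates satisfying a tail or integrability condition, its expected profit converges to the optimal profit with known demand (his Propositions 6 and 7).[1] The convergence theorem is the subject of this paper. The optimality results are also proved, so that the argument uses nothing from the original.

[1] Proposition and equation numbers attributed to Segal refer to the version of August 15, 2002.

The existing proof bounds the seller's loss by twice the largest error in her estimated objective, and then shows that this error vanishes. With convex cost, that requires the estimated virtual valuations to converge in mean. Segal therefore assumes uniform integrability, applies a theorem on convergence of moments at each valuation, and integrates over valuations. He identifies the limit through a separate result that separates the revenue and cost curves by a line.

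The main observation of this paper is that large estimation errors never have to be measured. Compare the seller's allocation with one that *agrees with it on every badly estimated buyer* and follows a posted price on the rest. The large errors cancel, so the seller does almost as well as this alternative. Few buyers are badly estimated, so the alternative does almost as well as the posted price. Jensen's inequality gives the matching upper bound. The integrability assumption, the moment theorem, and the separation argument all drop out.

With constant marginal cost the saving is smaller. Rounding a price down by $\varepsilon$ loses at most $\varepsilon$ against any demand curve, so it is enough to estimate demand at finitely many prices. One chain of inequalities then replaces the uniform convergence lemma and the two error decompositions in Segal's proof. It also yields a necessary and sufficient condition for convergence.

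Segal's is the simplest earlier proof I know for general estimators. Other work treats particular estimators or different mechanisms. Sandeep Baliga and Rakesh Vohra (2003) study mechanisms that learn the distribution from traders' reports, and Simon Loertscher and Leslie M. Marx (2018) construct an asymptotically optimal clock auction from spacings between order statistics. For the empirical distribution, Noga Alon et al. (2017) show that estimated revenues converge uniformly if and only if the mean is finite, and they pass to optimal prices by the same twice-the-error bound. Steve Hanneke et al. (2026) obtain consistency for all distributions by capping the empirical price.

I have not seen the exchange argument applied to this problem. The other ingredients are standard. Virtual valuations and the reduction to random posted prices go back to Roger B. Myerson (1981); see also Jason Hartline (2026). The upper bound uses the marginal revenue reasoning of Jeremy Bulow and John Roberts (1989). Section III follows Segal, and Tim Roughgarden and Inbal Talgam-Cohen (2016) develop its approach more generally. The grid argument is a one-sided version of the usual proof of the Glivenko-Cantelli Theorem, and rounding prices is common in revenue maximization (e.g., Shaddin Dughmi et al. (2014)).

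Section I sets out the model. Section II bounds profit when demand is known, and Section III derives the Bayes optimal mechanisms. Section IV states the convergence results, which are proved in the Appendix. Section V concludes.

## I. Setup

There are $n$ buyers with unit demands. Their valuations $v_1,\dots,v_n$ are independent draws from a distribution $F$ on $V=[0,\bar v)$, where $\bar v\le\infty$. The distribution has a finite mean and a positive continuous density $f$. Demand is $D=1-F$, and the virtual valuation is $m(v)=v-D(v)/f(v)$.

Each unit has size $1/n$. An allocation is a vector $\mathbf x\in\{0,1\}^n$, and its total quantity is $\bar x=\frac1n\sum_i x_i$. If buyer $i$ pays $t_i/n$, the seller earns $\frac1n\sum_i t_i-C(\bar x)$, where $C:[0,1]\to\mathbb R$ is continuous. For fixed $n$ this is only a choice of units. *Constant marginal cost* means $C(X)=cX$ with $0\le c<\bar v$, in which case our profit is Segal's per capita profit.

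Mechanisms may randomize, and all rules are taken to be measurable. Let $q(v)$ and $\tau(v)$ be the expectations of $x_i$ and $t_i$ when buyer $i$ bids $v$. Truthful bidding and participation require

$$
vq(v)-\tau(v)\ \ge\ \max\{0,\ vq(w)-\tau(w)\}\qquad\text{for all }v,w\in V. \tag{1}
$$

An *ex post* mechanism satisfies (1) for each profile $\mathbf v_{-i}$ of the other bids. An *interim* mechanism need only satisfy it after averaging over $\mathbf v_{-i}$.

A *pricing mechanism* offers buyer $i$ a price $P_i\in[0,\bar v]$ that depends only on $\mathbf v_{-i}$. He buys at this price if $v_i>P_i$, and neither buys nor pays if $v_i<P_i$. Indifference may be resolved either way, and the price $\bar v$ means no sale and zero revenue. Every pricing mechanism is ex post.

LEMMA 1: *Let $(q,\tau)$ satisfy (1), and let $v$ have an atomless distribution $G$ on $V$.*

*(a) For $c\in V$, $\;E[\tau(v)-cq(v)]\le\sup_{p\in V}(p-c)(1-G(p))$.*

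*(b) Suppose $G$ has a finite mean and a positive density $g$, and put $m_G(v)=v-(1-G(v))/g(v)$. Then $E|m_G(v)|\le2E[v]$ and $E[\tau(v)]\le E[m_G(v)q(v)]$. The latter is an equality for a posted price $p$:*

$$
E\big[m_G(v)\mathbf 1\{v>p\}\big]=p\,(1-G(p)). \tag{2}
$$

PROOF:

Put $u(v)=vq(v)-\tau(v)$. By (1),

$$
q(w)(v-w)\le u(v)-u(w)\le q(v)(v-w).
$$

Hence $q$ is nondecreasing and $u(v)=u(0)+\int_0^v q$, with $u(0)\ge0$. There is therefore a random price $R\in[0,\bar v]$ such that, for all but countably many $v$,

$$
q(v)=\Pr(R<v),\qquad \tau(v)\le vq(v)-\int_0^vq=E\big[R\,\mathbf 1\{R<v\}\big].
$$

Integrating over $v$ gives (a). For (b), note that $E|m_G(v)|\le E[v]+\int_0^{\bar v}(1-G)=2E[v]$. Equation (2) is a rearrangement of $E[(v-p)^+]=\int_p^{\bar v}(1-G)$, and averaging it over $p=R$ gives the revenue bound. ∎

## II. The Benchmark with a Known Distribution

Define

$$
\pi(p)=pD(p)-C(D(p)),\qquad \pi^*=\sup_{p\in V}\pi(p).
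$$

Because the mean is finite, $pD(p)\to0$ as $p\to\bar v$. Thus $\pi$ is bounded and continuous, and tends to $-C(0)$ at $\bar v$. With constant marginal cost, $\pi^*$ is positive and is attained at some price $p^*$.

By the Law of Large Numbers, the expected profit from posting $p$ converges to $\pi(p)$. The next result gives conditions under which no mechanism does better than $\pi^*$.

PROPOSITION 1: *Suppose that marginal cost is constant, or that $m$ is nondecreasing and $C$ is convex. Then no interim or ex post mechanism has expected profit above $\pi^*$.*

PROOF:

The first case is Lemma 1(a). In the second, suppose $E[\bar x]>0$ and choose $p$ with $D(p)=E[\bar x]$. Since $m$ is nondecreasing,

$$
\big(m(v_i)-m(p)\big)\big(x_i-\mathbf 1\{v_i>p\}\big)\le0 .
$$

Average over $i$ and take expectations. The terms in $m(p)$ cancel, so by Lemma 1(b) expected revenue is at most $pD(p)$. Expected cost is at least $C(D(p))$ by Jensen's inequality. If instead $E[\bar x]=0$, expected profit is at most $-C(0)\le\pi^*$. ∎

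## III. The Bayes Optimal Mechanism

Now let the seller be uncertain about $F$. Her beliefs are described by a symmetric joint density of valuations, with conditional distributions $\hat F(\cdot|\mathbf v_{-i})$ and conditional densities $\hat f(\cdot|\mathbf v_{-i})$.

PROPOSITION 2: *With constant marginal cost, any pricing mechanism satisfying*

$$
P_i\in\operatorname*{Arg\,max}_{p\in V}\ (p-c)\big(1-\hat F(p|\mathbf v_{-i})\big) \tag{3}
$$

*is Bayes optimal among ex post mechanisms.*

PROOF:

Conditional on $\mathbf v_{-i}$, it attains the bound of Lemma 1(a) for buyer $i$. ∎

For other cost functions, suppose the conditional densities are positive, and write

$$
\hat m(v|\mathbf v_{-i})=v-\frac{1-\hat F(v|\mathbf v_{-i})}{\hat f(v|\mathbf v_{-i})},\qquad
\hat m_i=\hat m(v_i|\mathbf v_{-i}),\qquad
\hat J(\mathbf x)=\frac1n\sum_i\hat m_ix_i-C(\bar x).
$$

We use Segal's three conditions, the first in its weak form:

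(i) $\hat m(v|\mathbf v_{-i})$ is nondecreasing in $v$;

(ii) $\hat m_i>\hat m_j$ whenever $v_i>v_j$;

(iii) $C$ is convex.

Let $\Delta_k=n[C(k/n)-C((k-1)/n)]$ be the incremental cost of the $k$th unit. Let $r_i$ be buyer $i$'s rank in descending order of bids, with ties broken by index. The *ranking mechanism* serves buyer $i$ if and only if $\hat m_i>\Delta_{r_i}$. Losers pay nothing, and a winner pays the price

$$
P_i=\min_{1\le k\le n}\max\{a_k,w_k\}. \tag{4}
$$

Here $w_k$ is the $k$th highest of the other bids, with $w_n=0$, and $a_k=\inf\{v\in V:\hat m(v|\mathbf v_{-i})>\Delta_k\}$, with $\inf\emptyset=\bar v$.[2]

[2] Segal's equation (10) gives the price as $\max\{a_k,w_k\}$, where $k$ is an optimal quantity at the profile $(P_i,\mathbf v_{-i})$. To recover this, suppose that $\hat m$ is continuous in $v$ and the other bids are distinct and positive. Take the smallest minimizer $k$ in (4). Omitting inequalities with indices outside $1,\dots,n$, minimality gives $w_{k-1}>P_i\ge w_k$ and $a_k\le P_i\le a_{k+1}$. By (ii) and symmetry, $\hat m(P_i|\mathbf v_{-i})$ is the $k$th highest virtual valuation at that profile. By continuity it lies in $[\Delta_k,\Delta_{k+1}]$, so $k$ is optimal.

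LEMMA 2: *For any real-valued $\hat m$, Bayesian or not, conditions (i)–(iii) imply that the ranking mechanism is a pricing mechanism, and that it maximizes $\hat J$ whenever bids are distinct.*

PROOF:

By (iii), $\Delta_k$ is nondecreasing. So buyer $i$ is served exactly when, for some $k$, both $\hat m_i>\Delta_k$ and $r_i\le k$. Given $\mathbf v_{-i}$, these are threshold conditions on $v_i$, with thresholds $a_k$ (by (i)) and $w_k$. His threshold for being served is therefore (4).

With distinct bids, (ii) shows that the best allocation of $k$ units serves the $k$ highest bidders. The gains $\hat m_i-\Delta_{r_i}$ decrease down the ranking, so it is optimal to accept exactly the positive ones. ∎

PROPOSITION 3: *Suppose that the seller's beliefs have positive conditional densities and a finite mean, and that (i)–(iii) hold. Then the ranking mechanism is Bayes optimal among ex post mechanisms.*

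PROOF:

Apply Lemma 1(b) conditionally on each $\mathbf v_{-i}$. An ex post mechanism earns at most $E[\hat J(\mathbf x)]$, and a pricing mechanism earns exactly this. Bids are almost surely distinct, so Lemma 2 completes the proof. ∎

## IV. Convergence

From now on, probabilities and expectations refer to the true distribution $F$. The estimates need not be Bayesian. For each $n$, they may be obtained by applying any rule, the same for all buyers, to $\mathbf v_{-i}$.

### A. *Constant marginal cost*

Here $\hat F(\cdot|\mathbf v_{-i})$ may be any nondecreasing function with values in $[0,1]$ for which (3) has a solution.

PROPOSITION 4: *Suppose that marginal cost is constant and that $\hat F(p|\mathbf v_{-i})\xrightarrow{p}F(p)$ for each $p\in V$. Then expected profit under the prices (3) converges to $\pi^*$ if and only if*

$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \Pr(P_i>M)=0. \tag{5}
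$$

*Condition (5) holds if $\bar v<\infty$, or if*

$$
\sup_{p\ge M}\ p\big(1-\hat F(p|\mathbf v_{-i})\big)\xrightarrow{p}0\qquad\text{as }M,n\to\infty. \tag{6}
$$

This contains Segal's Proposition 6. He writes his tail assumption without the supremum, but his proof uses it in the form (6). The following example shows that the statement is false if the assumption is read only along deterministic prices.

Let $c=0$ and $D(p)=e^{-p}$, so that $\pi(p)=pe^{-p}$. The statistic $S=(n-1)^2\min_{j\ne i}v_j$ is exponential with mean $n-1$. Put $Z=2e^S$ and

$$
1-\hat F(p|\mathbf v_{-i})=\max\{e^{-p},\ (2/Z)e^{-p/Z}\}.
$$

This estimate is consistent because $Z\xrightarrow{p}\infty$. Estimated revenue is $\max\{\pi(p),2\pi(p/Z)\}$. For any given $p$, the event $2\pi(p/Z)>\varepsilon$ confines $S$ to a bounded interval whose length depends only on $\varepsilon$. Its probability is thus $O(1/n)$ uniformly in $p$, and estimated revenue tends to zero in probability as $p,n\to\infty$. Yet the seller charges $P_i=Z$, and her expected profit $E[\pi(Z)]$ tends to zero.

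### B. *Convex cost*

PROPOSITION 5: *Suppose that $C$ is continuous, that (i)–(iii) hold, and that $\hat m(v|\mathbf v_{-i})\xrightarrow{p}m(v)$ for each $v\in(0,\bar v)$. Then the expected profit of the ranking mechanism converges to $\pi^*$.*

Since $f>0$, pointwise consistency of $\hat F$ and $\hat f$ implies that of $\hat m$. Proposition 5 therefore contains Segal's Proposition 7, without its uniform integrability assumption.

The result covers cases in which the bound used in the original proof diverges. Let $D(p)=e^{-p}$, and estimate demand by an exponential distribution with mean

$$
\hat\mu=\frac1{n-1}\sum_{j\ne i}v_j+n^2\,\mathbf 1\Big\{\max_{j\ne i}v_j>2\log n\Big\}.
$$

Then $\hat m(v|\mathbf v_{-i})=v-\hat\mu$. It satisfies (i), and it satisfies (ii) because $\hat\mu$ is symmetric and nondecreasing in the other bids. The indicator equals one with probability asymptotic to $1/n$. So $\hat m$ is consistent and Proposition 5 applies, although $E|\hat m_i-m(v_i)|\to\infty$.

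## V. Conclusion

Convergence of profit does not require the seller's estimated objective to be uniformly accurate. With constant marginal cost and prices bounded in probability, accuracy on finite grids is enough. With convex cost and Segal's monotonicity conditions, accuracy for most buyers is enough, whatever the errors for the rest. These arguments identify the limit only. Rates of convergence, which Segal discusses under further statistical assumptions, are not treated here.

## Appendix: Proofs of Propositions 4 and 5

PROOF OF PROPOSITION 4: Write $P=P_i$, and let $\hat\pi$ be the objective in (3). Since $P$ is independent of $v_i$, expected profit is $E[\pi(P)]$.

Fix $\varepsilon\in(0,\pi^*)$ and $M>c$. Partition $[c,M]\cap V$ into finitely many intervals, each containing its left endpoint, on which $p$ and $\pi(p)$ vary by at most $\varepsilon$. With probability tending to one, $|\hat\pi-\pi|\le\varepsilon$ at $p^*$ and at all the left endpoints. On this event $\hat\pi(P)\ge\hat\pi(p^*)\ge\pi^*-\varepsilon>0$, so $P>c$. If also $P\le M$, let $g$ be the left endpoint of its interval. Lowering the price to $g$ does not reduce estimated demand, so

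$$
\pi^*-\varepsilon\ \le\ \hat\pi(P)\ \le\ \hat\pi(g)+\varepsilon\ \le\ \pi(g)+2\varepsilon\ \le\ \pi(P)+3\varepsilon. \tag{A1}
$$

Thus $\limsup_n\Pr(\pi(P)<\pi^*-4\varepsilon)\le\limsup_n\Pr(P>M)$. Under (5), letting $M\to\infty$ gives $\pi(P)\xrightarrow{p}\pi^*$. Since $\pi$ is bounded, $E[\pi(P)]\to\pi^*$.

The remaining claims are trivial if $\bar v<\infty$, so let $\bar v=\infty$. On the event $P>M$, the supremum in (6) is at least $\hat\pi(p^*)$, which converges in probability to $\pi^*>0$. Hence (6) implies (5). Finally, choose $M$ with $\pi\le\pi^*/2$ beyond $M$. Then $\pi^*-E[\pi(P)]\ge\frac12\pi^*\Pr(P>M)$, so (5) is necessary. ∎

PROOF OF PROPOSITION 5: By (i), $m$ is a pointwise limit in probability of nondecreasing functions on $(0,\bar v)$. Being continuous, it is nondecreasing on $V$. Proposition 1 therefore bounds expected profit above by $\pi^*$.

For the lower bound, let $\mathbf x$ be the mechanism's allocation, put $m_i=m(v_i)$, and define $J$ as $\hat J$ with $m_i$ in place of $\hat m_i$. By Lemma 2 and (2), expected profit is $E[J(\mathbf x)]$.

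Fix $p\in V$ and $\varepsilon>0$. Call buyer $i$ *bad* if $|\hat m_i-m_i|>\varepsilon$. The probability of this event is the same for all $i$. It tends to zero, by conditioning on $v_i$ and bounded convergence. Define

$$
z_i=\mathbf 1\{v_i>p\},\qquad
y_i=\begin{cases}x_i&\text{if $i$ is bad,}\\ z_i&\text{otherwise.}\end{cases}
$$

The allocations $\mathbf x$ and $\mathbf y$ agree on bad buyers, and $\mathbf x$ maximizes $\hat J$ almost surely. Hence

$$
J(\mathbf x)-J(\mathbf y)\ \ge\ \hat J(\mathbf x)-\hat J(\mathbf y)-\varepsilon\ \ge\ -\varepsilon. \tag{A2}
$$

The allocations $\mathbf y$ and $\mathbf z$ differ only on bad buyers, and $m_1$ is a fixed integrable random variable by Lemma 1(b). Hence

$$
E|\bar y-\bar z|\le\Pr(1\text{ is bad})\to0,\qquad
E\Big|\frac1n\sum_im_i(y_i-z_i)\Big|\le E\big[|m_1|\,\mathbf 1\{1\text{ is bad}\}\big]\to0 .
$$

The first estimate and the Law of Large Numbers give $\bar y\xrightarrow{p}D(p)$, so $E[C(\bar y)]\to C(D(p))$ because $C$ is bounded and continuous. The second estimate and (2) give $E[\frac1n\sum_i m_iy_i]\to pD(p)$. Thus $E[J(\mathbf y)]\to\pi(p)$, and (A2) yields

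$$
\liminf_{n\to\infty}E[J(\mathbf x)]\ \ge\ \pi(p)-\varepsilon .
$$

Since $p$ and $\varepsilon$ were arbitrary, expected profit converges to $\pi^*$. ∎
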